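# Unique Factorization of Latent Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Classes of observations differ in their underlying concepts, and one hopes that comparing the classes reveals those concepts. Nonparametric guarantees usually treat a known number of scalar concepts, and rely on variability at every point or on a sparsity penalty. We show that bounded likelihood ratios between classes provide a different source of rigidity, much as non-Gaussianity does in linear ICA. Under this overlap condition we prove two unique factorization theorems. In real-analytic models, concepts of unknown number, dimension and topology are identifiable once the class log-odds have full rank at a single prototypical observation. For total dimension $d$ this can be met with $d+2$ classes, and there are no exceptional distributions. For concepts of arbitrary measurable type under arbitrary injective mixing, structural diversity and unique modes force a common refinement with every equivalent model. For indecomposable concepts with background noise, this gives an exact criterion: a feature of a concept is recoverable if and only if it is a function of the class posterior. We also show that structural diversity cannot be weakened.

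## 1 Introduction

Comparison helps people form categories (Gentner & Namy, 1999). A child who sees several kinds of animals comes to separate their color, their posture and whether they carry a shell. These concepts have different types: a vector, a direction and a bit. Nobody tells the child the types, or how many concepts there are.

Identifiability theory asks when a machine could do the same. Independence alone is not enough (Hyvärinen & Pajunen, 1999). Some guarantees restrict the concepts to be linear or to occupy separate pixels (Rajendran et al., 2024; Brady et al., 2023). Others use class labels and exponential families (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). The standard nonparametric result for $d$ scalar concepts needs $2d+1$ classes and a second-order rank condition at every point (Hyvärinen et al., 2019; Kong et al., 2022). Vector-valued blocks have been treated under related conditions (Setlur et al., 2020; Zheng & Zhang, 2023). Sparsity penalties offer another route (Lachapelle et al., 2026), as do paired observations (Cao et al., 2026).

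Zheng, Xie and Zhang (2025) asked which concepts can be recovered when neither their type nor the generative model is restricted. They proposed *Structural Diversity*, a condition on which classes affect which concepts. Their theorems concern scalar concepts under a diffeomorphism. They also use an $\ell_0$ penalty and a support condition on the unknown map between the true and the learned model. This leaves the following question:

> *When do the class distributions alone determine how observations split into concepts, and which of these concepts can then be recovered?*

Our starting point is the list of classical maps that preserve the independence of a family of distributions. It includes Gaussian rotations, the beta–gamma change of variables and Yang–Baxter maps (Sasada & Uozumi, 2024; Gyotoku, 2026). Their full parametric families have unbounded log-likelihood ratios. We study what happens when the ratios are bounded.

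We first show that an analytic model then factors uniquely, given a rank condition at one observation (Thm. 1). This is a nonlinear counterpart of the uniqueness theorems for independent components and subspaces (Comon, 1994; Gutch & Theis, 2012), in the spirit of the decomposition theorem of de Rham (1952). It places no condition on the class–concept structure.

We then drop all smoothness and allow concepts of any type (Thm. 2), and characterize the recoverable features (Thm. 3). The number of concepts and the class–concept structure are identified without a sparsity penalty (Prop. 1). Structural Diversity is exactly the condition on the structure under which the refinement is guaranteed (Prop. 2).

## 2 Preliminaries

**Data-generating process.** There are $k+1$ classes $c\in\{0,\dots,k\}$. An observation is
$$x=f(z_A,z_B),\qquad z_A=(z_1,\dots,z_n).$$
The *concepts* $z_i\in\mathcal Z_i$ and the *background* $z_B\in\mathcal Z_B$ take values in standard Borel spaces and are independent given $c$. Concept $i$ has law $P_{i,c}$, which is not the same for all $c$. The law of $z_B$ does not depend on $c$, and the background may be absent. The unknown map $f$ is Borel and injective on a set of full measure. We write $P_c$ for the law of $x$.

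**Assumption 1 (Overlap).** The laws $P_c$ are mutually absolutely continuous, and the vector of log-odds
$$L(x)=\Big(\log\frac{dP_c}{dP_0}(x)\Big)_{c=1}^k$$
is bounded.

For any positive class prior, $L(x)$ and the class posterior determine each other.

**Technical notation.** The *evidence* of concept $i$ is $\ell_i=(\log dP_{i,c}/dP_{i,0})_{c=1}^k$. It is bounded, because $dP_{i,c}/dP_{i,0}$ is a conditional expectation of $dP_c/dP_0$. Let $\mu_i$ be the law of $\ell_i(z_i)$ in class $0$.

An *evidence law* is a compactly supported probability measure $\mu$ on $\mathbb R^k$ with $\int e^{t_c}\mu(dt)=1$ for all $c$. Each $\mu_i$ is one. Conversely, each evidence law comes from a concept: give $t$ the law $\mu$ in class $0$ and $e^{t_c}\mu$ in class $c$. Evidence laws are closed under convolution, and every compactly supported probability measure has exactly one translate that is an evidence law.

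For $\alpha\in\mathbb R^k$, the *tilt* $\mu^\alpha$ is the probability measure proportional to $e^{\alpha\cdot t}\mu(dt)$. The *support function* is $h_\mu(\alpha)=\max_{t\in\operatorname{supp}\mu}\alpha\cdot t$.

**Connective structure.** Let $M_i=\{c:P_{i,c}\ne P_{i,0}\}$, and let $M$ be the binary matrix with these rows.

**Observational equivalence.** A learned model is $x=\hat f(\hat z_1,\dots,\hat z_m)$, with $\hat f$ injective in the same sense and the $\hat z_j$ independent in each class. The number $m$ and the types are arbitrary, and some $\hat z_j$ may be class-independent.

**Definition 1.** A learned model is *observationally equivalent* to the true one if it yields the same laws $P_0,\dots,P_k$.

Both $z$ and $\hat z$ are then functions of $x$, and
$$\sum_i\ell_i(z_i)=L(x)=\sum_j\hat\ell_j(\hat z_j),\qquad \mu_1*\dots*\mu_n=\hat\mu_1*\dots*\hat\mu_m. \tag{1}$$
Many earlier proofs rest on the first identity (see Yi et al., 2026). Ours also exploit the second.

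## 3 Identifiability Theory

Sec. 3.1 treats concepts on manifolds, with no condition on $M$. Sec. 3.2 treats concepts of any type. Sec. 3.3 recovers $M$ and shows what must be assumed about it. All proofs are in the appendix.

### 3.1 Learning Concepts by Comparison at a Prototype

A model is *analytic* if the following hold:

- The latent spaces and the observation space $\mathcal X$ are connected real-analytic manifolds without boundary.
- The mixing map is an analytic diffeomorphism onto $\mathcal X$.
- The evidence functions are analytic, and $P_0$ has full support.

Write $\mathcal Z_A=\prod_i\mathcal Z_i$ and $d=\dim\mathcal Z_A$, and regard $L$ as a function on $\mathcal Z_A$.

**Assumption 2 (Regular prototype).** There are $\alpha_0\in\mathbb R^k$ and $o\in\mathcal Z_A$ such that $dL$ has rank $d$ at $o$, and for every neighborhood $U$ of $o$,
$$\sup_{z\notin U}\alpha_0\cdot L(z)<\alpha_0\cdot L(o).$$

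For example, $o$ may be the configuration most typical of class $1$ as against class $0$.

**Theorem 1 (Unique factorization on manifolds).** Consider an analytic model satisfying Assumptions 1 and 2, and any observationally equivalent analytic model on $\mathcal X$. There are analytic diffeomorphisms $z_i\mapsto(y_{i1},\dots,y_{im})$ from $\mathcal Z_i$ onto products of connected manifolds, some of which may be points, such that:

1. Each $y_{ij}$ is an analytic function of $\hat z_j$, and all the $y_{ij}$ are independent in each class.
2. The evidence $\hat\ell_j(\hat z_j)$ is a function of $(y_{1j},\dots,y_{nj})$. If there is no background, $\hat z_j\mapsto(y_{1j},\dots,y_{nj})$ is an analytic diffeomorphism.

Call a concept of positive dimension *irreducible* if no analytic diffeomorphism splits it into two parts of positive dimension that are independent in each class. Scalar concepts are irreducible.

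**Corollary 1 (Concept-wise identifiability).** In Thm. 1, each irreducible concept is an analytic function of exactly one learned concept. This function is a diffeomorphism if both spaces are $\mathbb R$, or if there is no background and the learned concept is irreducible. In particular, without background, the factorization into irreducible concepts is unique up to order and reparametrization.

> **Insights.** The learner need not know the number of concepts, their dimensions or the size of the background. An equivalent model may bundle irreducible concepts together. It cannot spread one of them over several learned concepts.

**Discussion on the prototype.** Since $\alpha_0\cdot dL(o)=0$, Assumption 2 needs at least $d+2$ classes, and Example 1 shows that this many suffice. The rank condition involves only first derivatives at one point. The theorem also applies to any subset of the classes: concepts on which those classes agree join the background, and only those classes need to overlap.

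**Comparison with previous conditions.** With $d+2$ classes, differentiating the first identity in (1) twice leaves only one quadratic form that both models must diagonalize. That still permits rotations. We exclude them with the following global fact.

**Lemma 1 (Convex refinement).** Suppose $\mu_1*\dots*\mu_n=\hat\mu_1*\dots*\hat\mu_m$ for compactly supported probability measures on $\mathbb R^k$. There are finite convex functions $h_{ij}$ on $\mathbb R^k$ such that all the differences $h_{\mu_i}-\sum_jh_{ij}$ and $h_{\hat\mu_j}-\sum_ih_{ij}$ are linear.

Equality of Minkowski sums alone does not imply this. A regular hexagon is a sum of two triangles and also of three segments, and these decompositions have no common refinement. The proof uses plurisubharmonic limits of Laplace transforms, a technique from the study of supports of convolutions (Hörmander, 1963).

### 3.2 Learning Concepts of Arbitrary Type

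We now assume no topology on the concepts and no continuity of the mixing. We ask instead for comparisons that ignore one concept and pin down the others.

**Assumption 3 (Isolation).** For each $i$ there are $\alpha_1,\alpha_2,\ldots\in\mathbb R^k$ such that each $\alpha_r\cdot\ell_i$ is almost surely constant and, for every $v\neq i$, the tilts $\mu_v^{\alpha_r}$ converge weakly to a point mass.

We say that $M$ has *Structural Diversity* if $M_v\not\subseteq M_i$ whenever $v\ne i$. For $n\ge2$ this is equivalent to Assumption 1 of Zheng et al. (2025). The model has *unique modes* if $t_c$ has a unique maximizer on $\operatorname{supp}\mu_i$ for each $i$ and each $c\in M_i$. Scalar concepts with strictly monotone likelihood ratios are one example.

**Lemma 2.** Under Assumption 1, each of the following implies Assumption 3:

1. Structural Diversity and unique modes.
2. The $\mu_i$ are supported on pairwise nonparallel lines.

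The first condition can hold with $O(\log n)$ classes. The second can hold with three classes for every $n$.

**Theorem 2 (Common refinement for any type).** Under Assumptions 1 and 3, for every observationally equivalent model there are evidence laws $\nu_{ij}$ with
$$\mu_i=\nu_{i1}*\dots*\nu_{im},\qquad \hat\mu_j=\nu_{1j}*\dots*\nu_{nj}.$$
If moreover $z_A$ is almost surely a function of $L(x)$, then $\ell_i(z_i)=\sum_jg_{ij}(\hat z_j)$ almost surely, where the $g_{ij}(\hat z_j)$ are independent with laws $\nu_{ij}$ in class $0$.

Call a concept *indecomposable* if its evidence law is not a convolution of two nondegenerate laws. This holds whenever no nonzero vector is a difference of two points of $\operatorname{supp}\mu_i$ in two ways. Binary concepts are examples. So are truncated Gaussians whose evidence traces an arc of a parabola.

**Theorem 3 (Which concepts can be recovered).** Suppose Assumptions 1 and 3 hold, the concepts are indecomposable, and the background has a nonatomic law. For any Borel feature $\varphi:\mathcal Z_i\to[0,1]$, the following are equivalent:

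1. In every observationally equivalent model, $\varphi(z_i)$ is almost surely a function of a single learned concept.
2. $\varphi(z_i)$ is almost surely a function of the class posterior.

The implication from 2 to 1 needs no assumption on the background.

> **Insights.** Taking $\varphi$ injective gives the criterion for the whole concept. Color, posture and shell are treated alike. If the output of an ideal classifier determines one of them, however nonlinearly, every model that fits the data keeps it in one piece. If not, some equivalent model does not.

For smooth scalar concepts, indecomposability is not needed. We obtain the element-wise conclusion of Zheng et al. (2025) with neither a penalty nor a support condition.

**Corollary 2 (Scalar concepts).** Suppose Assumptions 1 and 3 hold and $z_A$ is almost surely a function of $L(x)$. Suppose the true model and an equivalent model each consist of $n$ class-dependent real concepts and a Euclidean background, with positive $C^1$ densities, and that $\hat f^{-1}\circ f$ is a $C^1$ diffeomorphism. Then there is a permutation $\pi$ such that each $z_i$ is an invertible function of $\hat z_{\pi(i)}$.

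**Discussion on the method.** The Laplace transform of $\mu_i$ is the Hellinger transform of the corresponding statistical experiment (Le Cam, 1986). Factoring transforms through their zeros is classical in the arithmetic of distributions (Linnik & Ostrovskii, 1977) and in phase retrieval (Hayes, 1982). Condition 2 of Lemma 2 resembles the uniqueness theory of linear structures (Kagan et al., 1973), although the competing factors here need not lie on lines. The step supplied by isolation is that each piece of the zero set belongs to a *probability* law.

### 3.3 Learning the Class–Concept Structure

**Proposition 1 (Number of concepts and structure).** Suppose Assumptions 1 and 3 hold and the concepts are indecomposable. For every equivalent model, $\{1,\dots,n\}$ splits into disjoint, possibly empty sets $I_1,\dots,I_m$ such that $\hat\mu_j$ is the convolution of the $\mu_i$ with $i\in I_j$, and $\hat M_j=\bigcup_{i\in I_j}M_i$.

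Hence $n$ is the largest number of class-dependent concepts in any equivalent model. In a model attaining it, these concepts have the true evidence laws and the true structure, up to order.

This holds even when there are too few classes to recover the value of any concept.

**Proposition 2 (Structural Diversity is necessary).** Let $M$ have no zero row and violate Structural Diversity. There is a model with structure $M$, overlap, unique modes and finite-valued indecomposable concepts, in which $L(x)$ determines $z_A$ but the conclusions of Thms. 2 and 3 fail.

## 4 Examples

Our results concern population distributions, and we illustrate them with exact examples. The first satisfies the hypotheses of Thm. 1. The others show that the theorem fails without overlap, without the rank condition at the prototype, or without analyticity.

**Example 1 ($d+2$ classes suffice).** Let $z_i\in\mathbb R^{d_i}$ have a Student density proportional to $(\tau+|z_i-m_{i,c}|^2)^{-(\tau+d_i)/2}$, for $c=0,\dots,d+1$. The evidence is analytic and tends to $0$ at infinity, so overlap holds.

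Suppose $m_{i,1}\ne m_{i,0}$. The ratio of the quadratics for classes $0$ and $1$ has a maximum greater than $1$. Its maximizers are the zeros of a nonnegative strictly convex quadratic, so there is exactly one. These maximizers give a prototype $o$ for $\alpha_0=e_1$.

For each $c\ge2$, the gradient $\nabla L_c(o)$ fills a set with nonempty interior as the locations of class $c$ vary. The determinant of these $d$ gradients is therefore a nonzero analytic function of those locations. So Assumption 2 holds for almost all locations.

Each concept is irreducible. In a splitting of $\mathbb R^{d_i}$ both factors would be noncompact, and a function that is additive across them and vanishes at infinity is zero.

**Example 2 (No overlap).** Take the classes $N(0,I)$, $N(0,I/2)$, $N(e_1,I)$ and $N(e_2,I)$ on $\mathbb R^2$. The origin is a regular prototype, but every rotation gives an equivalent model.

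**Example 3 (Full rank only away from the prototype).** Let the concepts be angles $\theta_1,\theta_2$, and put $w=2e^{i\theta_1}+e^{i\theta_2}$. Take $d+1=3$ classes with densities proportional to $1$, $e^{\operatorname{Re}w}$ and $e^{\operatorname{Im}w}$. Overlap holds, $(0,0)$ is the unique maximizer of $L_1$, and $dL$ has full rank almost everywhere.

With $\psi=\theta_2-\theta_1$, define
$$\hat\theta_1=\theta_1+2\arg(2+e^{i\psi}),\qquad \hat\theta_2=\hat\theta_1-\psi.$$
This analytic involution flips the elbow of a two-link arm. It preserves $w$ and the uniform measure, hence all three classes, and it mixes the concepts.

**Example 4 (Smooth but not analytic).** Let $b\geq 0$ be a bump function supported in $(-1,1)$, with a unique nondegenerate maximum at $0$. Take a standard Gaussian $P_0$ on $\mathbb R^2$ and, up to constants,
$$L=\big(b(z_1)+b(z_2),\ b'(z_1),\ b'(z_2)\big).$$
Assumptions 1 and 2 hold. Any $P_0$-preserving twist supported in $[2,3]^2$ gives an equivalent model.

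## 5 Conclusion

Under overlap, one regular prototype determines the concepts of an analytic model. Structural Diversity with unique modes determines the laws of indecomposable concepts of any type, and the class posterior then marks exactly what can be recovered.

The results have limits. Overlap excludes untruncated Gaussian families and perfectly separable classes, so our theorems do not contain the earlier ones. Thm. 1 does not cover prototypes that are approached only at infinity. We give no finite-sample rates, and these would be a natural next step.

# Appendix

## A Facts about Entire Functions

For a compactly supported probability measure $\mu$, the transform $H_\mu(\zeta)=\int e^{\zeta\cdot t}\mu(dt)$ is entire on $\mathbb C^k$ and determines $\mu$. It satisfies
$$\log|H_\mu(\zeta)|\le h_\mu(\operatorname{Re}\zeta),\qquad \lim_{\rho\to\infty}\rho^{-1}\log H_\mu(\rho\alpha)=h_\mu(\alpha)\quad(\alpha\in\mathbb R^k).\tag{2}$$
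The divisor $\operatorname{div}G$ of a nonzero entire function records its order of vanishing along each irreducible analytic hypersurface. Call $G$ *normal* if it has order at most $1$, $G(0)=1$ and $dG(0)=0$. Transforms of centered laws are normal, and so are products of normal functions.

**(F1)** If $G$ is normal and $w_p$ are the zeros of $w\mapsto G(w\zeta)$, Hadamard's theorem gives
$$G(w\zeta)=\prod_p(1-w/w_p)e^{w/w_p}.$$
So a normal function is determined by its divisor. Two evidence laws whose transforms have the same divisor are therefore translates of each other, and hence equal.

**(F2)** If $G$ is normal and $D$ is a divisor with $0\le D\le\operatorname{div}G$, then $D$ is the divisor of a normal function. This follows from the Lelong–Stoll theorem, by which an effective divisor of finite order is the divisor of an entire function of that order (Lelong & Gruman, 1986, Ch. 3). One then multiplies by the exponential of an affine function.

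**(F3)** Let plurisubharmonic functions on $\mathbb C^k$ be locally uniformly bounded above and vanish at $0$. Then some subsequence $u^{(r)}$ converges in $L^1_{\rm loc}$ to a plurisubharmonic $u$. Whenever such convergence holds, $\limsup_r u^{(r)}\le u$ at every point (Hörmander, 1990, Thm. 4.1.9).

**(F4)** If $\mu_1*\dots*\mu_n=\hat\mu_1*\dots*\hat\mu_m$, there are divisors $D_{ij}\ge0$, invariant under complex conjugation, with
$$\sum_jD_{ij}=\operatorname{div}H_{\mu_i},\qquad\sum_iD_{ij}=\operatorname{div}H_{\hat\mu_j}.$$
Indeed, along each hypersurface the two lists of multiplicities have the same sum. Choose a nonnegative integer matrix with these margins, by a rule that depends only on the margins. Conjugate hypersurfaces have the same margins.

## B Proofs

### B.1 Proof of Lemma 1

Center all the measures. This preserves the convolution identity and changes the support functions by linear functions. Let $H$ be the transform of the full convolution, which is supported in a ball $\{|t|\le R\}$.

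By (F2) and (F4), there are normal functions $F_{ij}$ with divisors $D_{ij}$. By (F1),
$$H_{\mu_i}=\prod_jF_{ij},\qquad H_{\hat\mu_j}=\prod_iF_{ij},\qquad F_{ij}(\bar\zeta)=\overline{F_{ij}(\zeta)}.$$

**Step 1: each $F=F_{ij}$ has exponential type.** Fix a real unit vector $\alpha$. The zeros $w_p$ of $F(w\alpha)$ are symmetric under conjugation and, with multiplicity, are among those of $H(w\alpha)$. By Jensen's formula, at most $eRr$ of them have modulus at most $r$.

The function $g(w)=e^{-Rw}H(w\alpha)$ has modulus at most $1$ on $\operatorname{Re}w\ge0$. For any finite set of its zeros in the open right half-plane and any $\lambda>0$, the maximum principle gives
$$e^{-2R\lambda}\le g(\lambda)\le\prod_p\Big|\frac{\lambda-w_p}{\lambda+\bar w_p}\Big|.$$
Take logarithms, divide by $\lambda$ and let $\lambda\to0$. This gives $\sum_p\operatorname{Re}(1/w_p)\le R$ over that set. Repeating the argument with $-\alpha$ yields $\sum_p|\operatorname{Re}(1/w_p)|\le2R$ over all zeros.

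For $|w|=r$, (F1) now gives
$$\log|F(w\alpha)|\le\sum_{|w_p|\le2r}\log\Big(1+\frac r{|w_p|}\Big)+r\Big|\sum_{|w_p|\le2r}\frac1{w_p}\Big|+\sum_{|w_p|>2r}\frac{r^2}{|w_p|^2}\le C_0r.$$
The first and last sums are controlled by the bound on the number of zeros. The middle sum is real by symmetry, so its modulus is at most $2R$. The constant $C_0$ does not depend on $\alpha$.

By Cauchy's estimate, the degree-$q$ Taylor term of $F$ is at most $(eC_0/q)^q$ in modulus on the real unit sphere. By polarization, it is at most $(2e^2C_0|\zeta|/q)^q$ on $\mathbb C^k$. Summing over $q$ gives $\log|F(\zeta)|\le C|\zeta|$.

**Step 2: averaging over scales.** Put $v_\rho(\zeta)=\rho^{-1}\log|F_{ij}(\rho\zeta)|$ and
$$u_{ij}^T=\frac1{\log T}\int_1^Tv_\rho\,\frac{d\rho}\rho.$$
All these functions are plurisubharmonic, vanish at $0$ and are at most $C|\zeta|$. By the sub-mean-value inequality they are uniformly bounded in $L^1_{\rm loc}$. By (F3), $u_{ij}^T\to u_{ij}$ for all $i,j$ along a common sequence $T\to\infty$.

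For $s>0$ we have $v_\rho(s\zeta)=sv_{s\rho}(\zeta)$. So $u^T_{ij}(s\,\cdot)-su^T_{ij}$ is $O(1/\log T)$ in $L^1_{\rm loc}$. Plurisubharmonic functions that agree almost everywhere are equal. Therefore
$$u_{ij}(s\zeta)=su_{ij}(\zeta),\qquad u_{ij}(\bar\zeta)=u_{ij}(\zeta),\qquad u_{ij}(\zeta)\le C|\zeta|.$$
Define $h_{ij}$ as the restriction of $u_{ij}$ to $\mathbb R^k$.

**Step 3: the margins.** Let $u_i=\sum_ju_{ij}$. It is the limit of the same averages formed from $H_{\mu_i}$. By (2), $u_i(\zeta)\le h_{\mu_i}(\operatorname{Re}\zeta)$ almost everywhere, and hence everywhere by the sub-mean-value inequality. By (2) and (F3), $u_i(\alpha)\ge h_{\mu_i}(\alpha)$ for real $\alpha$. Thus every $h_{ij}$ is finite and $\sum_jh_{ij}=h_{\mu_i}$. In the same way, $\sum_ih_{ij}=h_{\hat\mu_j}$.

**Step 4: vanishing on the imaginary subspace.** Fix a real $\alpha$. On $\operatorname{Re}w>0$, the subharmonic function $u_i(w\alpha)-h_{\mu_i}(\alpha)\operatorname{Re}w$ is nonpositive and vanishes at $w=1$. So it vanishes identically.

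The subharmonic functions $u_{ij}(w\alpha)$ thus have a harmonic sum over $j$, and each is harmonic on this half-plane. A harmonic function there that is homogeneous of degree one is linear. By conjugation symmetry,
$$u_{ij}(w\alpha)=h_{ij}(\alpha)\operatorname{Re}w\qquad(\operatorname{Re}w>0).$$
The same formula for $-\alpha$ covers the left half-plane. A subharmonic function is the limit of its means over small discs, so $u_{ij}(w\alpha)=0$ on the imaginary axis. Hence $u_{ij}$ vanishes at every purely imaginary vector.

**Step 5: convexity.** Drop the indices and fix real $\alpha,\beta$. The subharmonic function $v(w)=u(w\alpha+i\beta)$ vanishes on the imaginary axis and is bounded above by a multiple of $1+|w|$. By homogeneity and upper semicontinuity,
$$\limsup_{\lambda\to\infty}v(\lambda)/\lambda=\limsup_{\lambda\to\infty}u(\alpha+i\beta/\lambda)\le h(\alpha).$$
Apply the Phragmén–Lindelöf principle to $v-(h(\alpha)+\varepsilon)\operatorname{Re}w$, first in the two right quadrants and then in the half-plane. Letting $\varepsilon\to0$ and taking $w=1$ gives $u(\alpha+i\beta)\le h(\alpha)$.

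For real $\alpha,\alpha'$, the function $u(\alpha+w(\alpha'-\alpha))$ is therefore bounded above on the strip $0\le\operatorname{Re}w\le1$. It is at most $h(\alpha)$ on the left edge and at most $h(\alpha')$ on the right edge. The three-lines theorem gives
$$h((1-s)\alpha+s\alpha')\le(1-s)h(\alpha)+sh(\alpha')\qquad(0\le s\le1).\qquad\blacksquare$$

### B.2 Proof of Theorem 1 and Corollary 1

Identify $\mathcal X$ with $\mathcal Z_A\times\mathcal Z_B$ and fix $x_0=(o,b_0)$. Subtract constants so that $L$, the $\ell_i$ and the $\hat\ell_j$ vanish at $x_0$. Both identities in (1) still hold. Since $L$ is injective near $o$, analytic continuation gives the following principle.

$(\star)$ *Two analytic maps from a connected manifold to $\mathcal Z_A$ are equal if they send a common point to $o$ and have the same composition with $L$.*

**Step 1: an open set of prototypes.** Choose an open neighborhood $U$ of $o$ on which $dL$ is injective, and a compact neighborhood $K\subset U$ of $o$. Since $L$ is bounded, for $\alpha$ near $\alpha_0$ the maximum of $\alpha\cdot L$ is attained, and only in $K$.

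By Sard's theorem, we can choose such an $\alpha_1$ for which $\alpha_1\cdot L$ is a Morse function on $U$. It has finitely many maximizers. Each continues to an analytic branch of nondegenerate critical points, and for $\alpha$ near $\alpha_1$ the maximum is attained on one of these branches. The set of $\alpha$ on which a given branch attains it is relatively closed, so one of these finitely many sets has interior.

We obtain a nonempty open $W\subset\mathbb R^k$ and an analytic map $a:W\to U$ such that $a(\alpha)$ is a nondegenerate global maximizer of $\alpha\cdot L$. Differentiating the critical point equation gives
$$\operatorname{Hess}(\alpha\cdot L)\,da=-dL^{\top}.$$
So $da$ is surjective and $a(W)$ is open.

**Step 2: removing the background.** Let $\hat\Pi_j$ be the projection of $T\mathcal X$ onto the $j$-th learned factor, so that $d\hat\ell_j=dL\circ\hat\Pi_j$.

At any point $(a(\alpha),b)$, the function $\alpha\cdot L$ is critical and the kernel of its Hessian is $T\mathcal Z_B$. By (1), this Hessian is block diagonal in the learned coordinates. So its kernel is invariant under each $\hat\Pi_j$, and $d\hat\ell_j$ vanishes on $T\mathcal Z_B$. This holds on the open set $a(W)\times\mathcal Z_B$, hence everywhere. Thus $\hat\ell_j$ depends only on $z_A$.

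Let $\hat r_j:\mathcal X\to\mathcal X$ keep $\hat z_j$ and reset the other learned coordinates to their values at $x_0$. Then $L\circ\hat r_j=\hat\ell_j$. Let $p:\mathcal X\to\mathcal Z_A$ be the projection, let $\iota(z)=(z,b_0)$, and put $\sigma_j=p\hat r_j\iota$.

By $(\star)$, $p\hat r_j=\sigma_jp$, and hence $\sigma_j^2=\sigma_j$. The image of an analytic idempotent on a connected manifold is a connected analytic submanifold. Call this image $V_j$.

We claim that $\sigma=(\sigma_j)_j:\mathcal Z_A\to\prod_jV_j$ is an analytic diffeomorphism. For $v\in\prod_jV_j$, take the point of $\mathcal X$ whose $j$-th learned coordinate is that of $\iota v_j$ for every $j$. Let $\Gamma(v)$ be its image under $p$. Then
$$\sigma_j\Gamma(v)=p\hat r_j\iota v_j=v_j,\qquad L\circ\Gamma\sigma=\sum_jL\circ\sigma_j^2=\sum_j\hat\ell_j=L.$$
By $(\star)$, $\Gamma\sigma$ is the identity, which proves the claim.

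The variable $\sigma_j(z_A)=p\hat r_j(x)$ is an analytic function of $\hat z_j$ and determines $\hat\ell_j$. Without background it is a reparametrization of $\hat z_j$. These variables form an equivalent analytic model on $\mathcal Z_A$, and it suffices to prove the theorem for that model. From now on $\mathcal X=\mathcal Z_A$.

**Step 3: the tangent projections commute.** Let $\Pi_i$ be the projection onto the $i$-th true factor. Let $E_i$ and $\hat E_j$ be the ranges of $\Pi_i$ and $\hat\Pi_j$.

For $\alpha\in W$, the point $a(\alpha)$ maximizes each $\alpha\cdot\ell_i$. By full support, $h_{\mu_i}(\alpha)=\alpha\cdot\ell_i(a(\alpha))$. It follows that
$$\nabla h_{\mu_i}(\alpha)=\ell_i(a(\alpha)),\qquad D^2h_{\mu_i}=dL\circ\Pi_i\circ da.$$
So $D^2h_{\mu_i}(\alpha)$ has range $dL(E_i)$ at $a(\alpha)$. Likewise $D^2h_{\hat\mu_j}(\alpha)$ has range $dL(\hat E_j)$.

By Alexandrov's theorem, for almost every $\alpha\in W$ all the functions $h_{ij}$ of Lemma 1 have positive semidefinite Hessians $Q_{ij}$. The range of a sum of positive semidefinite matrices is the sum of their ranges. Since $dL$ is injective at $a(\alpha)$,
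$$\operatorname{range}Q_{ij}\subseteq dL(E_i\cap\hat E_j),\qquad\sum_j\operatorname{range}Q_{ij}=dL(E_i).$$
Hence $E_i=\sum_j(E_i\cap\hat E_j)$ for every $i$, and so $\Pi_i\hat\Pi_j=\hat\Pi_j\Pi_i$ at $a(\alpha)$. By continuity this holds on the open set $a(W)$, and by analyticity it holds on $\mathcal X$.

**Step 4: the forms $\omega_{ij}=dL\circ\Pi_i\hat\Pi_j$ are closed.** Fix $i$ and $j$. The four products of $\Pi_i$ or $1-\Pi_i$ with $\hat\Pi_j$ or $1-\hat\Pi_j$ split $T\mathcal X$ into four subbundles. Composing them with $dL$ gives the $\mathbb R^k$-valued forms
$$\omega_{ij},\qquad d\ell_i-\omega_{ij},\qquad d\hat\ell_j-\omega_{ij},\qquad dL-d\ell_i-d\hat\ell_j+\omega_{ij}.$$
Each has exterior derivative $\pm d\omega_{ij}$.

Let $\xi$ and $\eta$ be local vector fields, each lying in one of the four subbundles. At least two of the four forms vanish on both fields. For such a form $\omega$, the value $d\omega(\xi,\eta)=-\omega([\xi,\eta])$ lies in the image under $dL$ of its own subbundle. On $U$, two different such images meet only in $0$. Therefore $d\omega_{ij}=0$ on $U$, and hence everywhere.

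**Step 5: the global splitting.** The closed form $\omega_{ij}$ annihilates $\ker\Pi_i$, and the factors are connected. So $\omega_{ij}$ is pulled back from $\mathcal Z_i$. For the same reason it is pulled back from $\hat{\mathcal Z}_j$.

Let $r_i$ keep $z_i$ and reset the other true coordinates to their values at $o$. Then
$$d(L\circ\hat r_jr_i)=r_i^*\sum_{i'}\omega_{i'j}=\omega_{ij}=\hat r_j^*\sum_{j'}\omega_{ij'}=d(L\circ r_i\hat r_j).$$
Both maps fix $o$, so $(\star)$ gives $r_i\hat r_j=\hat r_jr_i$.

Commuting retractions yield a common refinement, as in Chang et al. (1964). Put $y_{ij}=r_i\hat r_j(x)$, which is a function of $z_i$ and also a function of $\hat z_j$. Commutation shows that $r_i$ acts separately on each learned coordinate, by an analytic idempotent. Its image is a copy of $\mathcal Z_i$, and is the product of the images of these idempotents. So $z_i\mapsto(y_{ij})_j$ is an analytic diffeomorphism onto a product. By symmetry, so is $\hat z_j\mapsto(y_{ij})_i$.

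In each class, different rows of $(y_{ij})$ are functions of different $z_i$, and the entries of one row are functions of different $\hat z_j$. Hence all the entries are independent. This proves Thm. 1.

**The corollary.** If $z_i$ is irreducible, exactly one $y_{ij}$ has positive dimension, so $z_i$ is a function of that $\hat z_j$. This function is a surjective submersion, because $x\mapsto z_i$ is one. If both spaces are $\mathbb R$, it is therefore a diffeomorphism. If there is no background and $\hat z_j$ is irreducible, the same $y_{ij}$ is the only nontrivial entry of its column, so $\hat z_j$ is also a function of $z_i$. $\blacksquare$

### B.3 Proof of Lemma 2

*Condition 1.* Fix $i$ and list the elements of $\{1,\dots,k\}\setminus M_i$ as $c_1,\dots,c_q$. Every $\alpha=\sum_s\lambda_se_{c_s}$ satisfies $\alpha\cdot\ell_i=0$. For $v\ne i$, let $s(v)$ be the first index with $c_{s(v)}\in M_v$, which exists by Structural Diversity. The tilt $\mu_v^\alpha$ depends only on the $\lambda_s$ with $s\ge s(v)$.

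Given $r$, choose $\lambda_q,\lambda_{q-1},\dots,\lambda_1$ in this order. Tilting does not change a support. So once the later coefficients are fixed, a large $\lambda_s$ makes each $\mu_v^\alpha$ with $s(v)=s$ put mass at least $1-1/r$ within distance $1/r$ of the unique maximizer of $t_{c_s}$. The resulting vectors $\alpha_r$ satisfy Assumption 3.

*Condition 2.* Choose $\alpha$ orthogonal to the $i$-th line and to none of the others, and put $\alpha_r=r\alpha$. For $v\ne i$, the tilts concentrate at an endpoint of $\operatorname{supp}\mu_v$. $\blacksquare$

### B.4 Proof of Theorem 2

**The laws.** Take $D_{ij}$ from (F4), fix $i$, and take $\alpha_r$ from Assumption 3. For complex $w$, the function $H_{\mu_i}(\cdot+w\alpha_r)$ is a nonzero constant multiple of $H_{\mu_i}$. So the zero set of $H_{\mu_i}$ is invariant under the connected group $\mathbb C\alpha_r$, and each of its irreducible components is invariant too. In particular, $D_{ij}$ is invariant under translation by $\alpha_r$.

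The transform of $\hat\mu_j^{\alpha_r}$ is $H_{\hat\mu_j}(\cdot+\alpha_r)/H_{\hat\mu_j}(\alpha_r)$. Its divisor is therefore at least $D_{ij}$.

These tilts have a fixed compact support. Along a subsequence they converge weakly, for all $j$, to probability measures $\nu_{ij}$. The transforms converge locally uniformly with all their derivatives. Vanishing to a given order on a fixed hypersurface passes to the limit, so
$$\operatorname{div}H_{\nu_{ij}}\ge D_{ij}.\tag{3}$$

Tilting commutes with convolution. By (1) and Assumption 3, $\nu_{i1}*\dots*\nu_{im}$ is a translate of $\mu_i$. Translate each $\nu_{ij}$ to make it an evidence law. This leaves the divisors unchanged and makes the convolution equal to $\mu_i$.

Both sides of (3) now sum over $j$ to $\operatorname{div}H_{\mu_i}$, so equality holds in (3). Carry out this construction for every $i$. Then the transform of $\nu_{1j}*\dots*\nu_{nj}$ has divisor $\sum_iD_{ij}=\operatorname{div}H_{\hat\mu_j}$. By (F1), this convolution is $\hat\mu_j$.

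**The values.** Suppose $\ell_i(z_i)=\psi_i(L)$ for every $i$, and work in class $0$. Take independent variables $Y_{ij}\sim\nu_{ij}$. Their column sums have the joint law of $(\hat\ell_j)_j$. So, on an extension of the probability space, we may assume that $\sum_iY_{ij}=\hat\ell_j(\hat z_j)$.

The row sums have the joint law of $(\ell_i)_i$ and add up to $L$. Therefore
$$\sum_jY_{ij}=\psi_i(L)=\ell_i(z_i).$$
Given the column sums, $Y_{i1},\dots,Y_{im}$ are independent and have a constant sum, so each is constant. The conditional law of $Y_{ij}$ depends only on $\hat\ell_j$. Hence $Y_{ij}$ is a function of $\hat z_j$. $\blacksquare$

### B.5 Proof of Corollary 2

By Thm. 2, the $C^1$ function $\ell_i(z_i)$ of $\hat z$ is additive almost everywhere. By continuity it is additive everywhere, so the $g_{ij}$ can be taken to be $C^1$. They are constant when $\hat z_j$ is class-independent.

Two nonconstant real $C^1$ functions of one real variable with positive density cannot be independent. Each has a law with a nonzero absolutely continuous part, whereas their joint law lies on a curve of zero area.

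Thus each of the $n$ class-dependent learned concepts carries at most one nonconstant $g_{ij}$. Each $i$ needs at least one. So there is a permutation $\pi$ such that $\ell_i(z_i)$ is a function of $\hat z_{\pi(i)}$.

Now $z_i$ is a function of $L$, and $L-\ell_i$ is independent of $z_i$. Integrating out $L-\ell_i$ shows that $z_i$ is almost surely a function of $\ell_i$. By continuity, $z_i$ depends only on $\hat z_{\pi(i)}$. This dependence is a surjective submersion from $\mathbb R$ to $\mathbb R$, so it is invertible. $\blacksquare$

### B.6 Proof of Proposition 1

By Thm. 2 and indecomposability, for each $i$ exactly one $\nu_{ij}$ equals $\mu_i$ and the others equal $\delta_0$. Put $i$ in that $I_j$. A class belongs to $\hat M_j$ exactly when the corresponding coordinate of $\hat\mu_j$ is nondegenerate. This gives $\hat M_j=\bigcup_{i\in I_j}M_i$.

At most $n$ of the sets $I_j$ are nonempty. If exactly $n$ are, each of them is a singleton. $\blacksquare$

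### B.7 Proof of Theorem 3

We first show that, with a nonatomic background, every factorization of the law of $L$ comes from a model.

**Lemma 3.** Suppose Assumption 1 holds and the background is nonatomic. Let any concepts $\hat z_1,\dots,\hat z_m$ have evidence laws satisfying the second identity in (1). Together with two class-independent concepts $b_1,b_2$, they form an equivalent model with the following properties in class $0$:

- $z_A$ and $(\hat z_j)_j$ are conditionally independent given $L$.
- Each of $b_1,b_2$ is independent of $z_A$.

*Proof.* Couple $z_A$ and $\hat z$ so that their total evidences equal the same variable $L$, and so that they are conditionally independent given $L$. Add independent uniform variables $v,v'$ on $[0,1)$.

We use the independent complement theorem of Rokhlin (1949). If the conditional laws of a standard probability space given a variable $y$ are nonatomic, there is a uniform variable that is independent of $y$ and generates the space together with $y$, modulo null sets. The uniform law can be replaced by any nonatomic standard law.

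This gives a variable $z_B$ with the background law, independent of $z_A$, such that $(z_A,z_B)$ generates the whole space. It also gives a uniform variable $b$, independent of $\hat z$, such that $(\hat z,b)$ generates $\sigma(z_A,\hat z,v)$.

Put $b_1=v'$ and $b_2=b+v'\bmod1$. Then $\hat z,b_1,b_2$ are independent and generate the whole space. Each of $b_1,b_2$ is independent of $z_A$. So $x=f(z_A,z_B)$ is an injective function of $(\hat z,b_1,b_2)$ off a null set. Reweighting by $e^{L_c}$ produces class $c$ in both descriptions. $\square$

**1 implies 2.** Apply Lemma 3 with copies of the true concepts. If $\varphi(z_i)$ is a function of some $\hat z_j$, it is conditionally independent of itself given $L$, and so is a function of $L$. If it is a function of $b_1$ or of $b_2$, it is constant.

**2 implies 1.** Let $\varphi(z_i)=\psi(L)$ with $\psi$ bounded, and take any equivalent model. Let $I_j$ be the set in Prop. 1 that contains $i$. Put $S=\sum_{v\in I_j}\ell_v$ and $S'=L-S$.

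The variable $S'$ is independent of $(z_v)_{v\in I_j}$. Conditioning on these concepts gives
$$\psi(S+S')=\chi(S)\ \text{ almost surely},\qquad\chi(s)=\mathbb E\,\psi(s+S').$$
By Prop. 1, the pair $(\hat\ell_j,L-\hat\ell_j)$ has the same law as $(S,S')$. Hence $\varphi(z_i)=\psi(L)=\chi(\hat\ell_j(\hat z_j))$ almost surely. $\blacksquare$

### B.8 Proof of Proposition 2

Relabel the concepts so that $M_1\subseteq M_2$. Choose positive, rationally independent numbers $\theta_1,\dots,\theta_n$, and put $\beta_i=\theta_i\mathbf 1_{M_i}\in\mathbb R^k$.

A polynomial in $X,Y$ with nonnegative coefficients defines an evidence law. Place mass proportional to the coefficient of $X^pY^q$ at $p\beta_1+q\beta_2$, and then translate. Products of polynomials correspond to convolutions. Let
$$\mu_1\leftrightarrow1+X,$$
$$\mu_2\leftrightarrow(1-X+X^2+Y)(1+X+X^2+Y)=1+X^2+X^4+2Y+2X^2Y+Y^2.$$
For $i\ge3$, let $\mu_i$ be a translate of the uniform law on $\{0,\beta_i\}$. Let each concept equal its evidence, and add a uniform background.

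This model has structure $M$ and satisfies overlap. It has unique modes, because $p\theta_1+q\theta_2$ determines $(p,q)$ and $Y^2$ is the only monomial of $\mu_2$ of top degree in $Y$.

The binary concepts are indecomposable. A nontrivial decomposition of $\mu_2$ would factor its polynomial into two nonmonomial polynomials with nonnegative coefficients. The two displayed factors are irreducible, and the first has coefficients of both signs. So $\mu_2$ is indecomposable too.

Up to a constant, $L=\sum_iN_i\beta_i$ with integers $N_i$. By rational independence, $L$ determines all the $N_i$. Only even powers of $X$ occur in $\mu_2$, so the parity of $N_1$ gives $z_1$. The other concepts are then determined as well.

By Lemma 3, there is an equivalent model with
$$\hat\mu_1\leftrightarrow(1+X)(1-X+X^2+Y)=1+X^3+Y+XY,\qquad\hat\mu_2\leftrightarrow1+X+X^2+Y,$$
and $\hat\mu_i=\mu_i$ for $i\ge3$. In this model, the parity of $N_1$ is the sum modulo $2$ of two independent nonconstant bits, one from $\hat z_1$ and one from $\hat z_2$.

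So $z_1$ is a function of the posterior but not of any single learned concept, and the conclusion of Thm. 3 fails. The refinement in Thm. 2 fails too, since Secs. B.6 and B.7 derive the failed implication from it. $\blacksquare$
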